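# Sharp Limits on Filtered Power-based Models of Rainflow Battery Degradation with Polynomial Stress

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rainflow cost of battery cycling is convex, but it is defined by a counting procedure. We ask how closely it can be matched by a *filter model*, a finite sum of convex functions of linear filters of the net charging sequence. This class includes convex power-based costs and all convex quadratic costs. For stress function $d^p$ with fixed $p>1$, the best worst-case ratio over $T$ time steps is

$$(1+o(1))\left(\frac2\pi\tan\frac{\pi}{2\max(p,q)}\,\ln T\right)^p,\qquad q=\frac p{p-1}.$$

Square waves give the lower bound and a wavelet model gives the upper bound. For quadratic stress and periodic operation, we find an optimal model and its exact ratio for every period. In lossless arbitrage with arbitrary prices, the best fraction of the optimal profit that a filter model can guarantee is $\Theta((\ln T)^{-q})$.

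## I. Introduction

Battery energy storage is scheduled by optimization, so its operation depends on how degradation enters the objective. *Power-based* models charge a convex cost at each time step. They are easy to optimize, but they ignore cycle depth. *Cycle-based* models extract cycles by rainflow counting and charge each one according to its depth.

Shi, Xu, Tan and Zhang [1] showed that the rainflow cost is convex when the stress function is convex; see also [2], [3]. They minimized it by a subgradient method and reported a 27.6% gain over a power-based model. Xu et al. [4] approximate the cost with capacity-limited auxiliary storage segments, and recent work trains controllers through the counting procedure itself [5].

A natural improvement of [1] would be a closed-form convex cost of comparable accuracy. The weakness of power-based models identified there is their lack of memory, and linear filters supply memory. Fatigue analysis uses this idea in spectral methods, such as the single-moment method of Lutes and Larsen [6], and such methods have been considered for control [7]. They estimate expected damage under stationary random loads. An optimizer chooses its own load, so it needs accuracy on every profile.

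We determine how far this approach can go for the polynomial stress function of [1].

1. For each $p>1$, we find the best ratio of any filter model, including its leading constant.
2. For $p=2$ and periodic operation, we find an optimal filter model and its exact ratio for every period.
3. For lossless arbitrage, we determine the best profit guarantee up to a factor depending only on $p$.

The closest mathematical work concerns interpolation between bounded variation and the supremum norm, studied by Bergh and Peetre [8] and Pisier and Xu [9], and the related truncated variation [10]. The classical comparisons with Besov spaces suggest a logarithmic loss, but involve unspecified constants. Our lower bound adapts the Hilbert matrix argument of Kwapień and Pełczyński [11]. Trigonometric sums like the one in Theorem 2 appear in Mathias's work on triangular truncation [12]. Lemma 1 is a version of the hysteresis description of rainflow counting [13]. To our knowledge, the sharp ratios below are new. The main step is Lemma 3, which shows that, on average over many time scales, no profile excites a wavelet more than isolated steps do.

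Section II gives the model. Sections III and IV state the approximation results, and Section V applies them to dispatch. Section VI proves the theorems, and Section VII concludes. The lemmas are proved in the Appendix.

## II. Model

### A. Battery degradation model

Let $s_0,\dots,s_T$ be the state of charge (SoC), with $s_0$ fixed. Let $x_t=\Delta s_t=s_t-s_{t-1}$ be the net charge at time $t$. The feasible schedules form a compact convex set $\mathcal X\subset\mathbb R^T$ with $0$ in its interior. The usual power and SoC limits give such a set when $s_0$ is strictly between the SoC limits.

Fix $p>1$ and put $q=p/(p-1)$. Up to a constant price, the degradation cost is

$$f(x)=\sum_i d_i^{\,p},$$

where $d_1\ge d_2\ge\cdots$ are the depths of the rainflow half cycles, padded with zeros. A full cycle counts as two half cycles.

### B. Rainflow cycle counting algorithm

We use the standard four-point rule [2], written in terms of increments.

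1. Delete the zeros of $x$ and add up adjacent entries of equal sign.
2. Call an entry $v$ *eligible* if it has two neighbors $u,w$ and $|v|\le\min(|u|,|w|)$. While an eligible entry exists, choose one of least magnitude, record two half cycles of depth $|v|$, and replace $u,v,w$ by their sum.
3. Record the magnitude of each remaining entry as one half cycle.

The output does not depend on the order of removals [13]. The order above is chosen for the proofs. The cost satisfies $f(\lambda x)=|\lambda|^pf(x)$.

For *periodic operation*, $s$ is indexed by $\mathbb Z/T\mathbb Z$ and the list is cyclic. Step 2 stops when two entries remain, and these have equal magnitude. We write $f^\circ(s)$ for the cost per period.

### C. Filter models

A *filter model* is a function

$$F(x)=\sum_{j=1}^J g_j(\langle\varphi_j,x\rangle),$$

where $J$ is finite, $\varphi_j\in\mathbb R^T$, and each $g_j:\mathbb R\to\mathbb R$ is convex. The number of terms is unrestricted, and the filters may be time-varying and noncausal. Examples include convex penalties on net power, SoC, moving averages or wavelet coefficients, and all convex quadratic costs. The segment formulation of [4] minimizes over constrained auxiliary variables and is not of this form.

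The model has *ratio* $D$ if $f\le F\le Df$ on $\mathcal X$. Let $D_p(T)$ be the infimum of the achievable ratios. Models can be rescaled, so requiring $F\ge f$ is only a normalization.

## III. Approximation Ratio

**Theorem 1.** *Fix $p>1$ and let*

$$\kappa_p=\frac2\pi\tan\frac{\pi}{2\max(p,q)}.$$

*Then $D_p(T)=(1+o(1))(\kappa_p\ln T)^p$ as $T\to\infty$. Moreover, for all integers $m\ge2$ and $k\ge1$ with $mk\le T$,*

$$D_p(T)^{1/p}\ \ge\ \kappa_p\left(\frac{k}{k+1}\right)^{1/q}\sum_{i=2}^m\frac1i. \tag{1}$$

For comparison, the best memoryless model $\sum_tg_t(x_t)$ has ratio exactly $T^{p-1}$ (Section VI-B). Filtering therefore reduces a polynomial loss to a polylogarithmic one, but cannot make it bounded. For linear stress there is no loss, since $\sum_id_i=\sum_t|x_t|$.

The proof has three steps.

1. Decompose the SoC into layers indexed by cycle depth.
2. Test an arbitrary model on shifted square waves. A model with too small a ratio would contradict the $L^p$ bound for the Hilbert transform.
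3. Build a matching model from shifts and dilations of a function that nearly attains that bound.

## IV. Optimal Quadratic Model

Quadratic stress is of practical interest: the cells used in [4] have exponent $2.03$. For a periodic profile, let $\hat s$ be its unitary discrete Fourier transform, and define

$$Q(s)=\sum_{k=1}^{T-1}2\sin\frac{\pi k}{T}\,|\hat s_k|^2,\qquad 
\Lambda_T=\frac1T\sum_{j=0}^{T-1}\left|\cot\frac{\pi(2j+1)}{2T}\right|.$$

Here $\Lambda_T=\frac2\pi\ln T+O(1)$.

**Theorem 2.** *Let $p=2$ and $T\ge2$. Every periodic profile satisfies*

$$f^\circ(s)\le2\Lambda_TQ(s)\le\Lambda_T^2f^\circ(s).$$

*No filter model has a ratio below $\Lambda_T^2$ on the feasible periodic profiles.*

The form $Q$ is a discrete first spectral moment. The single-moment method [6] uses the moment of order $2/p$. At $p=2$, Theorem 2 shows that this choice is optimal in the worst case.

## V. Case Study

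### A. Energy arbitrage

A lossless battery earns $\langle w,x\rangle$, where $w_t$ is the terminal value of stored energy minus the price at time $t$. Its optimal profit is

$$\mathrm{OPT}(w)=\max_{x\in\mathcal X}\ \langle w,x\rangle-f(x).$$

A model $F$ *guarantees the fraction* $\rho$ if, for every $w\in\mathbb R^T$, every maximizer $x$ of $\langle w,x\rangle-F(x)$ over $\mathcal X$ satisfies

$$\langle w,x\rangle-f(x)\ge\rho\,\mathrm{OPT}(w).$$

Let $\rho_p(T)$ be the supremum of these fractions over all filter models. The model need not estimate $f$ well, and may be tuned for profit alone.

**Theorem 3.** *For $p>1$,*

$$D_p(T)^{-1/(p-1)}\le\rho_p(T)\le q\left(\frac{p}{D_p(T)}\right)^{1/(p-1)}.$$

*In particular, $\rho_p(T)=\Theta((\ln T)^{-q})$ for fixed $p$.*

### B. Benchmark

The case study in [1] has $T=1800$ and $p=1.3$. The table evaluates our bounds at this horizon. In (1) we take $(m,k)=(1800,1)$ for $p=1.3$ and $(m,k)=(900,2)$ for $p=2$.

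| Worst-case quantity | $p=1.3$ | $p=2$ |
|---|---|---|
| Ratio of the best memoryless model | $\approx9.5$ | $1800$ |
| Ratio of any filter model | $>1.6$ | $>10.9$ |
| Ratio of the best filter model, periodic operation | not determined | $\approx28.0$ |
| Profit fraction a filter model can guarantee | upper bound is vacuous | $<0.37$ |

These figures concern worst-case profiles and prices, which may have small amplitude. They are not estimates for a particular market signal.

## VI. Proof

We use three classical results.

- **Pichorides [14].** The Hilbert transform $Hu(t)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{u(\xi)}{t-\xi}\,d\xi$ has norm $\|H\|_p=\cot\frac{\pi}{2\max(p,q)}$ on both $L^p(\mathbb R)$ and $L^q(\mathbb R)$. Thus $\kappa_p=2/(\pi\|H\|_p)$.
- **Weak majorization [15].** Let $a,e$ be nonnegative nonincreasing sequences with $\sum_{i\le k}a_i\le\sum_{i\le k}e_i$ for all $k$. Then $\|a\|_r\le\|e\|_r$ for $r\ge1$.
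- **Hardy's inequality [16].** For $e\ge0$ and $r>1$, the averages $\bar e_k=(e_1+\dots+e_k)/k$ satisfy $\|\bar e\|_r\le\frac r{r-1}\|e\|_r$.

### A. Layer decomposition

Write $\mathrm{TV}$ for total variation, and let $n(c)=\#\{i:d_i>c\}$.

**Lemma 1.** *For $c\ge0$ there are $z^c\in[0,1]^{T+1}$ and $y^c\in\{-1,0,1\}^T$, piecewise constant in $c$ and zero for $c\ge d_1$, such that*

*(a) $x=\int_0^\infty\Delta z^c\,dc$ and $\mathrm{TV}(z^c)=n(c)$;*

*(b) $\langle y^c,x\rangle=\sum_{d_i>c}d_i$ and $\mathrm{TV}(0,y^c,0)\le2n(c)$.*

*The same holds in periodic operation, with periodic $z^c,y^c$ and with variation taken around the cycle, without the padding zeros.*

All step functions below are right-continuous with finitely many jumps. Let $e$ be a nonnegative, nonincreasing, finitely supported sequence. A step function is *dominated by* $e$ if, for every $k$, its absolute increments over any $k$ intervals with disjoint interiors sum to at most $e_1+\dots+e_k$. By weak majorization, such increments have $\ell_r$ norm at most $\|e\|_r$.

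Regard $s$ as a step function on $\mathbb R$ with jump $x_t$ at $t$. The absolute increments of $z^c$ over $k$ such intervals sum to at most $\min(k,n(c))$. Integrating in $c$ shows that

$$s\text{ is dominated by }(d_i). \tag{2}$$

In particular, $f(x)\ge\|x\|_p^p$.

Next put $y=\int_0^\infty y^c\,d(c^{p-1})$. Regard $y$ as the step function equal to $y_t$ on $[t-\frac12,t+\frac12)$ and zero elsewhere. The same argument, with $\min(2k,2n(c))$, gives

$$\langle y,x\rangle=f(x),\qquad |y|\le d_1^{p-1}\le f(x)^{1/q},\qquad y\text{ is dominated by }(2d_i^{p-1}). \tag{3}$$

The last sequence has $\ell_q$ norm $2f(x)^{1/q}$.

### B. Lower bound in Theorem 1

**Lemma 2.** *Suppose a filter model satisfies $f\le F\le Df$ near $0$. Then there is a matrix $A$, whose rows are multiples of the $\varphi_j$, such that*

$$f(x)\le\|Ax\|_p^p\le Df(x)\quad\text{for all }x.$$

*The same holds in periodic operation.*

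This settles the memoryless case. Lemma 2 reduces such a model to $\sum_t\omega_t|x_t|^p$. A single step forces $\omega_t\le D$, and the ramp $x=(1,\dots,1)$ then forces $T^p\le DT$. Conversely, $\|x\|_p^p\le f(x)\le\|x\|_1^p\le T^{p-1}\|x\|_p^p$.

Now take any model of ratio $D$, with matrix $A$ from Lemma 2. For $i,j\in\{1,\dots,m\}$, let $\sigma_{ij}=1$ if $i>j$ and $\sigma_{ij}=-1$ otherwise. Define vectors $x^{(i)}$ and $w^{(j)}$ by

$$x^{(i)}_{i+lm}=(-1)^l,\qquad w^{(j)}_{i+lm}=(-1)^l\sigma_{ij}\qquad(0\le l<k),$$

with all other entries zero. Then $f(x^{(i)})=k$ and $\langle w^{(j)},x^{(i)}\rangle=k\sigma_{ij}$.

The vector $w^{(j)}$ has at most $k+1$ runs of constant nonzero sign. By (2) and Hölder's inequality, every $x$ satisfies

$$|\langle w^{(j)},x\rangle|\le d_1+\dots+d_{k+1}\le(k+1)^{1/q}\|Ax\|_p.$$

The Hahn–Banach theorem gives $v_j$ with $\|v_j\|_q\le(k+1)^{1/q}$ and $\langle v_j,Ax\rangle=\langle w^{(j)},x\rangle$ for all $x$. Put $u_i=Ax^{(i)}$. Then

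$$\|u_i\|_p\le(Dk)^{1/p},\qquad\langle u_i,v_j\rangle=k\sigma_{ij}.$$

Let $K_{ij}=\langle H\mathbf 1_{[j,j+1]},\mathbf 1_{[i,i+1]}\rangle$. Antisymmetry gives $K_{ii}=0$. For $i\ne j$, Jensen's inequality gives $\sigma_{ij}K_{ij}\ge1/(\pi|i-j|)$. Hence

$$\sum_{i,j}K_{ij}\langle u_i,v_j\rangle\ge\frac k\pi\sum_{i\ne j}\frac1{|i-j|}=\frac{2km}{\pi}\sum_{i=2}^m\frac1i.$$

For scalar sequences, $|\sum K_{ij}\alpha_i\beta_j|\le\|H\|_p\|\alpha\|_p\|\beta\|_q$. Apply this to each coordinate of the $u_i$ and $v_j$, and use Hölder's inequality over the coordinates:

$$\sum_{i,j}K_{ij}\langle u_i,v_j\rangle\le\|H\|_p\Big(\sum_i\|u_i\|_p^p\Big)^{1/p}\Big(\sum_j\|v_j\|_q^q\Big)^{1/q}\le\|H\|_p\,m\,(Dk)^{1/p}(k+1)^{1/q}.$$

Comparing the two estimates proves (1). Taking $k=\lceil\ln T\rceil$ and $m=\lfloor T/k\rfloor$ gives $D_p(T)^{1/p}\ge(1-o(1))\kappa_p\ln T$. ∎

### C. Upper bound in Theorem 1

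For a smooth function $\Psi$ supported in $[-1,1]$, a step function $z$ and a scale $a\ne0$, define

$$W_\Psi z(t,a)=\int\Psi\Big(\frac{t-u}{a}\Big)\,dz(u),\qquad E_{\Psi,r}(z,a)=\left(\int|W_\Psi z(t,a)|^r\,\frac{dt}{|a|}\right)^{1/r}.$$

For a unit step, $E_{\Psi,r}=\|\Psi\|_r$ at every scale. The next lemma extends this constant to general profiles, on average over scales.

**Lemma 3.** *Let $1<r<\infty$ and $\varepsilon>0$. There is a constant $C=C(\Psi,r,\varepsilon)$ such that every $z$ dominated by $e$ satisfies*

*(a) $E_{\Psi,r}(z,a)\le C\|e\|_r$ for all $a>0$;*

*(b) for $0<a_0<a_1$ and $\ell=\ln(a_1/a_0)$,*

$$\left(\int_{a_0}^{a_1}E_{\Psi,r}(z,a)^r\,\frac{da}{a}\right)^{1/r}\le\big((\|\Psi\|_r+\varepsilon)\,\ell^{1/r}+C\big)\|e\|_r.$$

Reflecting $\Psi$ gives the same bounds at negative scales.

*The model.* Fix $0<\varepsilon<1$. By density and dilation invariance, there are smooth real functions $\Psi,\Theta$ supported in $[-1,1]$ with

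$$\|\Psi\|_p=\|\Theta\|_q=1,\qquad b:=\langle H\Psi,\Theta\rangle>\|H\|_p-\varepsilon.$$

Let $S=\{a:\frac14\le|a|\le T\ln T\}$ and $\ell=\ln(4T\ln T)$. Define

$$F_0(x)=\int_SE_{\Psi,p}(s,a)^p\,\frac{da}{|a|}.$$

Every $o(1)$ below is uniform in $x$, as $T\to\infty$ with $\varepsilon,\Psi,\Theta$ fixed. Lemma 3(b), together with (2) and (3), gives

$$F_0(x)^{1/p}\le(1+\varepsilon+o(1))\,(2\ell)^{1/p}f(x)^{1/p}, \tag{4}$$

$$\left(\int_SE_{\Theta,q}(y,a)^q\,\frac{da}{|a|}\right)^{1/q}\le(1+\varepsilon+o(1))\,(2\ell)^{1/q}\cdot2f(x)^{1/q}. \tag{5}$$

*A reproducing formula.* To bound $F_0$ from below, we use a Calderón-type identity. Let $G(\zeta)=\int\Psi(\xi)\Theta(\xi+\zeta)\,d\xi$. A change of variables gives

$$\Pi(a):=\int W_\Psi s(t,a)\,W_\Theta y(t,a)\,\frac{dt}{|a|}=\iint G\Big(\frac{u-v}{a}\Big)\,ds(u)\,dy(v).$$

The double integral is a finite sum. For $\zeta\ne0$,

$$\int_0^\infty\big(G(\zeta/a)-G(-\zeta/a)\big)\frac{da}{a}=\operatorname{sgn}(\zeta)\ \mathrm{p.v.}\!\int\frac{G(\xi)}{\xi}\,d\xi=\pi b\operatorname{sgn}(\zeta).$$

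Since $y$ vanishes at both ends, $\int\operatorname{sgn}(u-v)\,dy(v)=2y(u)$ at each integer $u$. By (3),

$$\int_0^\infty\big(\Pi(a)-\Pi(-a)\big)\frac{da}{a}=2\pi b\,f(x). \tag{6}$$

*Scales outside $S$.* The jumps of $s$ and $y$ are at least $\frac12$ apart, and $G$ is supported in $[-2,2]$. Thus $\Pi(a)=0$ for $|a|<\frac14$.

For large scales, integration by parts and Minkowski's inequality give

$$E_{\Theta,q}(y,a)\le\frac{\|\Theta'\|_q\|y\|_{L^1}}{|a|}\le\frac{\|\Theta'\|_q\,Tf(x)^{1/q}}{|a|}.$$

With Lemma 3(a), this yields $|\Pi(a)|=O(Tf(x)/|a|)$. The scales $|a|>T\ln T$ therefore contribute $O(f(x)/\ln T)$ to (6).

*The ratio.* Apply Hölder's inequality and (5) to the remaining part of (6):

$$(2\pi b-o(1))f(x)\le F_0(x)^{1/p}\,(1+\varepsilon+o(1))\,(2\ell)^{1/q}\cdot2f(x)^{1/q}.$$

Together with (4), this shows that the supremum and infimum of $(F_0/f)^{1/p}$ over $x\ne0$ differ by a factor of at most

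$$\big((1+\varepsilon)^2+o(1)\big)\frac{2\ell}{\pi b}.$$

Finally, $F_0(x)$ is an integral of $|\langle\varphi(t,a),x\rangle|^p$ over a compact set, with $\varphi$ continuous. For fixed $T$, its Riemann sums converge uniformly on the unit sphere, where $F_0$ is bounded away from zero. By homogeneity, a rescaled Riemann sum is a filter model with a ratio arbitrarily close to that of $F_0$. Since $\ell\sim\ln T$, letting $T\to\infty$ and then $\varepsilon\to0$ gives

$$\limsup_{T\to\infty}\frac{D_p(T)^{1/p}}{\ln T}\le\frac{2}{\pi\|H\|_p}=\kappa_p.\qquad∎$$

### D. Proof of Theorem 2

Write $\Lambda=\Lambda_T$, and define

$$\eta_j=\frac1T\cot\frac{\pi(2j+1)}{2T},\qquad(\mathcal Hs)_t=\sum_{j=0}^{T-1}\eta_js_{t+j}.$$

Summing a geometric series gives $\eta_j=\frac{\mathrm i}T\sum_{k=1}^{T-1}e^{-\mathrm i\pi k(2j+1)/T}$. Thus $\mathcal H$ annihilates constants and has Fourier multiplier $\mathrm ie^{-\mathrm i\pi k/T}$ for $1\le k<T$. The multiplier of $\Delta$ is $2\sin(\pi k/T)$ times this number. Parseval's identity and the Cauchy–Schwarz inequality give

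$$Q(s)=\langle\mathcal Hs,\Delta s\rangle,\qquad\langle y,\Delta s\rangle^2\le Q(y)Q(s). \tag{7}$$

*Accuracy.* Let $z,z'$ be periodic with values in $[0,1]$. Subtracting $\frac12$ from $z'$ gives $|\langle z',\Delta z\rangle|\le\frac12\mathrm{TV}(z)$. Summation by parts gives the same bound with $\mathrm{TV}(z')$. Since $\sum_j|\eta_j|=\Lambda$,

$$|\langle\mathcal Hz',\Delta z\rangle|\le\frac\Lambda2\min(\mathrm{TV}(z),\mathrm{TV}(z')).$$

Lemma 1(a) and bilinearity now yield

$$Q(s)\le\frac\Lambda2\iint\min(n(c),n(c'))\,dc\,dc'=\frac\Lambda2\sum_id_i^2=\frac\Lambda2f^\circ(s).$$

The same calculation applies to the layers $(1+y^c)/2$. For $y=\int y^c\,dc$ it gives $Q(y)\le2\Lambda f^\circ(s)$. Since $\langle y,\Delta s\rangle=f^\circ(s)$, (7) implies $f^\circ(s)\le2\Lambda Q(s)$.

*Optimality.* By Lemma 2, a model of ratio $D$ gives a quadratic form $Q'$ with $f^\circ\le Q'\le Df^\circ$. Averaging over time shifts preserves these bounds. We may therefore assume that $Q'(s)$ depends only on $|\hat s_1|,\dots,|\hat s_{T-1}|$. Then $Q'(\mathcal Hs)=Q'(s)$.

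Let $z$ be the indicator of $\lfloor T/2\rfloor$ consecutive times, so that $f^\circ(z)=2$. The positive $\eta_j$ are exactly the first $\lfloor T/2\rfloor$, and $\eta_{T-1-j}=-\eta_j$. Hence $\mathcal Hz$ takes both values $\pm\Lambda/2$. By Lemma 1(a), its largest depth is at least $\Lambda$, and periodic depths come in equal pairs. Therefore

$$2\Lambda^2\le f^\circ(\mathcal Hz)\le Q'(\mathcal Hz)=Q'(z)\le2D.\qquad∎$$

### E. Proof of Theorem 3

Suppose $F$ has ratio $D$. Let $\hat x$ be optimal for $F$, let $x^*$ be optimal for $f$, and put $\theta=D^{-1/(p-1)}\le1$. Since $\theta x^*\in\mathcal X$,

$$\langle w,\hat x\rangle-f(\hat x)\ge\langle w,\hat x\rangle-F(\hat x)\ge\theta\langle w,x^*\rangle-D\theta^pf(x^*)=\theta\,\mathrm{OPT}(w).$$

This proves the lower bound.

Conversely, suppose $F$ guarantees $\rho\in(0,1]$, and put $\lambda=q/\rho$. Take $x$ with $\lambda x\in\mathcal X$, and take a subgradient $w\in\partial F(x)$. Then $x$ is optimal for $F$ at prices $w$. Comparing with the schedules $0$ and $\lambda x$ gives

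$$\langle w,x\rangle-f(x)\ge\max\{0,\ q\langle w,x\rangle-q\lambda^{p-1}f(x)\}.$$

It follows that $f(x)\le\langle w,x\rangle\le p\lambda^{p-1}f(x)$. Apply this at $\tau x$ for $0<\tau\le1$, and integrate the derivative of $F(\tau x)$:

$$f(x)\le p\,(F(x)-F(0))\le p\lambda^{p-1}f(x).$$

This holds near $0$, so Lemma 2 gives $D_p(T)\le p(q/\rho)^{p-1}$. Rearranging proves the upper bound. ∎

## VII. Conclusion

For polynomial stress with $p>1$, no filter model approximates the rainflow cost within a factor independent of the horizon. We found the leading term of the best ratio, its exact value for periodic operation with quadratic stress, and the order of the best profit guarantee in lossless arbitrage. A horizon-independent guarantee requires a different kind of model, such as rainflow counting itself. We have not determined the exact finite-horizon ratio in the other cases, or the least number of filters needed to approach it.

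## Appendix

### A. Proof of Lemma 1

Assume $x\ne0$. We first note three properties of the algorithm.

- A merged entry $\mu=u+v+w$ has the sign of $u$ and $w$, and $|\mu|\ge\max(|u|,|w|)\ge|v|$.
- The depths recorded in step 2 are nondecreasing. Indeed, a newly eligible entry is either $\mu$ or a neighbor of $\mu$ whose magnitude exceeded $|u|$ or $|w|$.
- In the final list, the entries of magnitude greater than $c$ are consecutive. Otherwise the smallest entry in a gap between them would be eligible.

We now run step 2 backward, restoring the removed cycles in nonincreasing order of depth.

*Part (a).* Attach to each entry $\mu$ a finite union of intervals $A_\mu\subset[0,\infty)$ of total length $|\mu|$. We maintain two invariants.

1. For every $c$, the entries with $c\in A_\mu$ alternate in sign. Their number equals the number of residual or restored half cycles deeper than $c$.
2. $A_\mu\supset[0,\min(|\mu|,\beta))$, where $\beta$ is the depth most recently restored, initially $\infty$.

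Both hold for the final list with $A_\mu=[0,|\mu|)$.

When $\mu$ is expanded into $u,v,w$, invariant 2 gives $I=[0,|v|)\subset A_\mu$. Split $A_\mu\setminus I$ into sets $B_u,B_w$ of lengths $|u|-|v|$ and $|w|-|v|$. Put

$$A_u=I\cup B_u,\qquad A_v=I,\qquad A_w=I\cup B_w.$$

At a level $c\in I$, one entry becomes three alternating entries. At all other levels the sequence of signs is unchanged. Both invariants persist.

After all expansions, each entry is a monotone run of $x$, with zero steps assigned to an adjacent run. For $t$ in the run $\mu$, set $\Delta z^c_t=x_t/|\mu|$ if $c\in A_\mu$, and $\Delta z^c_t=0$ otherwise. The profile makes $n(c)$ alternating monotone moves of size one. It stays in $[0,1]$ if we start it at $1$ when its first move is downward and at $0$ otherwise. Integrating in $c$ recovers $x$.

*Part (b).* Fix $c$. In the final list, label an entry by its sign if its magnitude exceeds $c$, and by $0$ otherwise. The identity and the variation bound hold for this list. We maintain the invariant that every entry of magnitude greater than $c$ is labeled by its sign.

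When $\mu$ is expanded, give its label to $u,v,w$, but reverse the label of $v$ if $|v|>c$. This preserves the invariant. If $|v|\le c$, neither the inner product nor the variation changes. If $|v|>c$, then $\mu$ was labeled by its sign. The inner product then rises by $2|v|$, the variation by $4$, and the number of half cycles deeper than $c$ by $2$. Finally, give each time step the label of its run.

In periodic operation, both inductions start from the cyclic list $(d,-d)$ and are otherwise unchanged. ∎

### B. Proof of Lemma 2

The hypothesis forces $F(0)=0$. Define

$$\gamma_j(u)=\tfrac12\big(g_j(u)+g_j(-u)\big)-g_j(0).$$

These functions are continuous, even and nonnegative. Since $f$ is even,

$$f(x)\le\sum_j\gamma_j(\langle\varphi_j,x\rangle)\le Df(x) \tag{8}$$

near $0$. Discard the terms with $\varphi_j=0$. Taking $x$ parallel to $\varphi_j$ shows that $\gamma_j(u)/|u|^p$ is bounded near $0$, and hence on every bounded set of nonzero $u$.

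Choose a sequence $L\to\infty$ along which all the limits

$$\omega_j=\lim\frac1L\int_{e^{-L}}^1\frac{\gamma_j(\lambda)}{\lambda^p}\,\frac{d\lambda}{\lambda}$$

exist. For fixed $u\ne0$, the substitution $\lambda\mapsto\lambda|u|$ changes the integration range by a set of bounded $d\lambda/\lambda$ measure. The same average of $\gamma_j(\lambda u)/\lambda^p$ therefore tends to $\omega_j|u|^p$.

For any $x$, (8) holds at $\lambda x$ for all small $\lambda$. Dividing by $\lambda^p$ and averaging gives

$$f(x)\le\sum_j\omega_j|\langle\varphi_j,x\rangle|^p\le Df(x).$$

Take $\omega_j^{1/p}\varphi_j$ as the rows of $A$. In periodic operation, apply the same argument on the subspace $\sum_tx_t=0$, after projecting the filters onto it. ∎

### C. Proof of Lemma 3

*Step 1: discretization.* Fix an integer $M\ge1$. Put $h=a/M$, choose an offset $\theta\in[0,h)$, and let $I_n=(\theta+nh,\theta+(n+1)h]$. Let $\delta_n$ be the increment of $z$ over $I_n$, and let $o_n$ be its oscillation on the closure of $I_n$. Domination gives $\|\delta\|_r\le\|o\|_r\le\|e\|_r$.

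Put $B=\|\Psi'\|_\infty$. For $t\in I_m$, consider the function

$$\chi(u)=\Psi\Big(\frac{t-u}a\Big)-\Psi\Big(\frac{m-n}M\Big),\qquad u\in I_n.$$

Its supremum norm and variation are both at most $B/M$, and it vanishes when $|m-n|>M$. Integration by parts gives $|\int_{I_n}\chi\,dz|\le2Bo_n/M$. Hence

$$\Big|W_\Psi z(t,a)-\sum_n\Psi\Big(\frac{m-n}M\Big)\delta_n\Big|\le\frac{2B}{M}\sum_{|n-m|\le M}o_n.$$

Each cell has $dt/a$ measure $1/M$. By Young's inequality, this error has $L^r(dt/a)$ norm at most $6BM^{-1/r}\|e\|_r$.

*Step 2: separating the dominant increments.* Let $\delta'_n=\delta_n$ if $|\delta_n|>|\delta_j|$ for all $j$ with $0<|j-n|\le2M$, and let $\delta'_n=0$ otherwise. Put $\delta''=\delta-\delta'$.

The nonzero entries of $\delta'$ are more than $2M$ apart, so their contributions to the sum have disjoint supports. Their combined norm is $R_M\|\delta'\|_r$, where

$$R_M=\Big(\frac1M\sum_j|\Psi(j/M)|^r\Big)^{1/r}\longrightarrow\|\Psi\|_r\quad\text{as }M\to\infty.$$

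Bounding the contribution of $\delta''$ by Young's inequality gives

$$E_{\Psi,r}(z,a)\le\big(R_M+6BM^{-1/r}\big)\|e\|_r+(2M+1)\|\Psi\|_\infty\|\delta''\|_r. \tag{9}$$

Taking $M=1$ proves (a).

*Step 3: summing the remainder over all scales.* We claim that

$$\int_0^\infty\!\!\int_0^h\|\delta''\|_r^r\,\frac{d\theta\,dh}{h^2}\le C_{M,r}\|e\|_r^r. \tag{10}$$

Every nonzero entry of $\delta''$ has another increment at least as large within distance $2M$. Therefore

$$\|\delta''\|_r^r\le2\sum_{j=1}^{2M}\sum_n\min(|\delta_n|,|\delta_{n+j}|)^r.$$

Let $\xi$ be the right endpoint of $I_n$. Summing over $n$ and integrating over $\theta$ amounts to integrating over $\xi\in\mathbb R$. It thus suffices to bound $\iint\beta_j^r\,d\xi\,dh/h^2$ for each $j$, where

$$\beta_j(\xi,h)=\min\big(|z(\xi)-z(\xi-h)|,\ |z(\xi+jh)-z(\xi+(j-1)h)|\big).$$

Fix $\lambda>0$, and call $(u,v]$ *heavy* if $|z(v)-z(u)|>\lambda$. Start with $\tau_0=-\infty$. Let $\tau_{i+1}$ be the least right endpoint of a heavy interval $(u,v]$ with $u\ge\tau_i$, as long as one exists. The minimum is attained because $z$ is a right-continuous step function.

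This produces points $\tau_1<\dots<\tau_{\nu(\lambda)}$, and every heavy interval contains one of them. The selected intervals are disjoint, so domination gives $\bar e_k>\lambda$ for every $k\le\nu(\lambda)$. Thus

$$\nu(\lambda)\le\#\{k:\bar e_k>\lambda\}.$$

If $\beta_j(\xi,h)>\lambda$, then both $(\xi-h,\xi]$ and $(\xi,\xi+jh]$ contain selected points. So $\xi$ lies in a gap $[\tau_i,\tau_{i+1})$ of length $\gamma\le(j+1)h$. For a given gap, the set of such pairs $(\xi,h)$ has $d\xi\,dh/h^2$ measure at most

$$\gamma\int_{\gamma/(j+1)}^\infty\frac{dh}{h^2}=j+1.$$

The set $\{\beta_j>\lambda\}$ therefore has measure at most $(j+1)\nu(\lambda)$. Integrating against $r\lambda^{r-1}d\lambda$ and using Hardy's inequality,

$$\iint\beta_j^r\,\frac{d\xi\,dh}{h^2}\le(j+1)\sum_k\bar e_k^{\,r}\le(j+1)\Big(\frac r{r-1}\Big)^r\|e\|_r^r.$$

This proves (10).

*Step 4: conclusion.* Choose $M$ so that $R_M+6BM^{-1/r}\le\|\Psi\|_r+\varepsilon$. Take the $L^r$ norm of (9) with respect to $d\theta\,dh/h^2$ on

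$$\{(\theta,h):\ a_0/M\le h\le a_1/M,\ 0\le\theta<h\}.$$

This region has measure $\ell$, and the left side of (9) does not depend on $\theta$. Minkowski's inequality and (10) give (b). ∎
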